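# A Continuous Necessary Principle for Hybrid Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study optimal control problems for hybrid systems with Euclidean state spaces, smooth dynamics, compact control sets and continuous switching costs. The switching rule is arbitrary and may restrict the controls. We prove that an optimal trajectory carries a family of nontrivial adjoint pairs, depending continuously on the nearby switching data and satisfying a switching inequality in supremum form. Wherever the restrictions are pointwise and continuous, each pair maximizes the Hamiltonian. For problems in Mayer form, this condition holds exactly when the trajectory is locally optimal for some problem with the same first-order data, whose dynamics may depend on time and on the switching data. When different histories are compared, the condition is undecidable, already for polynomial switched systems in dimension 13.**

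*Index Terms*— **Hybrid systems, maximum principle, continuous selections, undecidability**

## I. INTRODUCTION

Our subject is first-order necessary conditions in hybrid optimal control. We use the model of Garavello and Piccoli [10], [11]. Finitely many control systems, the locations, are linked by a switching rule. The rule prescribes where one may leave a location, where one enters the next, for how long, and with which controls. When it does not restrict the controls, which is assumption (H) of [10], the Hybrid Maximum Principle (HMP) of [15], [16] applies; see also [5], [7], [14].

Without (H), a needle variation moves the next switching point and may make the subsequent control inadmissible. The Hybrid Necessary Principle (HNP) of [10] therefore starts from given maps of variations. Their tangent vectors form a union of cones, and HNP attaches an adjoint pair to each convex cone in this union. It contains no maximum condition, and it does not relate the pairs attached to different cones. This leaves two questions: how do these pairs fit together, and what is the strongest conclusion that first-order data allow?

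We show that the pairs must fit together *continuously*. To each nearby value $p$ of the switching data we attach a nontrivial adjoint pair which certifies, to first order, that no better trajectory has data $p$. The Continuous Necessary Principle (CNP, Theorem 1) says that this pair can be chosen as a continuous function of $p$. We need regular dynamics, compact control sets and continuous costs. We need no convexity, no closedness of the switching sets and no constraint qualification. The maximum condition is recovered for every pointwise restriction that is continuous in $p$.

Theorem 2 gives the converse, under a normality hypothesis which is automatic in Mayer form. If CNP holds, the trajectory is locally optimal for a problem with the same switching rule and the same first-order data, whose dynamics depend on time and, continuously, on $p$. Finally, the obstruction to continuity is topological. In one example it is the parity of the dimension, and in general it is not computable (Theorem 3).

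Restrictions can also be treated by storing the switching point as a state and applying the theory of differential inclusions or mixed constraints [3], [4]. This requires closedness and Lipschitz-type hypotheses, and yields one adjoint arc. Multipliers depending on a direction, without continuity, are familiar in mathematical programming [12]. Mode insertion [18] compares histories one insertion at a time. Our example passes both the test by convex cones and the Euler–Lagrange inclusion, but fails CNP in odd dimension.

For systems of equations, Franek and Krčál [8] related robust solvability to the extension problem and deduced undecidability from [2]. Theorem 3 follows their idea. The proof of Theorem 1 combines continuous selections of decomposable sets [1], [6], [9] with a new approximate projection onto convex sets. To our knowledge, the usual proofs of maximum principles, discussed in [17], do not give continuity.

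Section II contains the definitions and Section III the example. Section IV proves CNP, Section V its converse, and Section VI its undecidability.

## II. BASIC DEFINITIONS

We first write hybrid problems in a form that separates the switching data from the controls.

*Definition 1:* A *problem in normal form* consists of:

1) a separable metric space $(P,d)$ of *switching data*;
2) nonempty compact subsets $U(t,p)$ of a compact set $\Omega\subset\mathbb R^l$, measurable in $t\in[0,1]$;
3) a map $\mathbf f=(L,f):[0,1]\times\mathbb R^n\times\Omega\times P\to\mathbb R\times\mathbb R^n$;
4) continuous maps $a:P\to\mathbb R^n$, $b:P\to\mathbb R^k$, $\Phi:P\to\mathbb R$, and a coordinate projection $\Pi:\mathbb R^n\to\mathbb R^k$.

Let $\mathcal U(p)$ be the set of measurable selections of $U(\cdot,p)$. A pair $(p,u)$ with $u\in\mathcal U(p)$ is *admissible* if
$$\dot x=f(t,x,u(t),p),\qquad x(0)=a(p) \tag{1}$$
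has a solution with $\Pi x(1)=b(p)$. Its cost is
$$C(p,u)=\Phi(p)+\int_0^1L(t,x(t),u(t),p)\,dt .$$

Fix an admissible reference pair $(\bar p,\bar u)$ with trajectory $\bar x$. Write $\|\cdot\|$ for the $L^1$ norm, and set
$$\rho(p)=d(p,\bar p),\qquad \sigma(p,u)=\rho(p)+\|u-\bar u\|.$$
The reference is *locally optimal* if no admissible pair with sufficiently small $\sigma$ has lower cost. We freely replace $P$ by a ball around $\bar p$. Throughout we assume:

(A1) $\mathbf f$ is measurable in $t$ and $C^1$ in $x$. For $|x-\bar x(t)|\le1$, both $\mathbf f$ and $D_x\mathbf f$ are bounded, Lipschitz in $(x,u)$ uniformly in $(t,p)$, and continuous in $p$ uniformly in $(t,x,u)$.

(A2) $p\mapsto\mathcal U(p)$ is continuous for the Hausdorff distance in $L^1$.

(A3) $\bar p$ is not isolated, and $\vartheta(p)=O(\rho(p))$, where
$$\begin{aligned}\vartheta(p)={}&\operatorname{dist}(\bar u,\mathcal U(p))+|(a,b,\Phi)(p)-(a,b,\Phi)(\bar p)|\\&+\|\mathbf f(\cdot,\bar x,\bar u,p)-\mathbf f(\cdot,\bar x,\bar u,\bar p)\|.\end{aligned}$$

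Assumption (A3) only fixes the meaning of "first order". It can always be arranged by adding $|\vartheta(p)-\vartheta(p')|$ to $d(p,p')$ and, if $\bar p$ is isolated, replacing $P$ by $P\times[0,1]$.

*Remark 1:* Consider a hybrid problem as in [10], with Euclidean state spaces, compact control sets, measurable controls, $C^2$ data $f_q,L_q$, and continuous switching and endpoint costs. Fix a history $q_1,\dots,q_\nu$. Let $p$ list the entry points, exit points and durations $\tau_i$, and let $P$ be the set of lists permitted by the switching rule and the boundary conditions. As in [7], rescale all arcs to $[0,1]$ and stack them:
$$f=(\tau_if_{q_i}(x_i,u_i))_{i\le\nu},\qquad L=\sum_i\tau_iL_{q_i}(x_i,u_i).$$
Then $a$ and $b$ list the entry and exit points, $\Pi$ is the identity, and $\Phi$ is the sum of the switching and endpoint costs.

If the controls permitted on arc $i$ are the selections of a compact set $U_i(t,p)$, measurable in $t$ and continuous in $p$, we use this set. For any other class, we include $u_i$ in $p$, with the $L^1$ distance, and put $U_i(t,p)=\{u_i(t)\}$. With $U=\prod_iU_i$, assumptions (A1) and (A2) hold near $\bar p$. Thus every switching rule is covered. However, the maximum condition below is void for controls included in $p$, so $P$ should be kept as small as possible. A single normal form may also contain many histories, as in Section VI.

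Put $m=k+1$ and $D(t)=D_x\mathbf f(t,\bar x(t),\bar u(t),\bar p)$. Each $\lambda=(\psi_0,\eta)\in\mathbb R^m$ determines a covector $\Psi_\lambda(t)=(-\psi_0,\psi(t))$ through
$$\dot\psi(t)=-\Psi_\lambda(t)D(t),\qquad\psi(1)=\eta\Pi .$$
The corresponding Hamiltonian and switching term are
$$H_\lambda(t,u,p)=\Psi_\lambda(t)\cdot\mathbf f(t,\bar x(t),u,p),$$
$$S_\lambda(p)=\psi(0)\cdot(a(p)-a(\bar p))-\eta\cdot(b(p)-b(\bar p))-\psi_0(\Phi(p)-\Phi(\bar p)).$$

*Definition 2:* We call $\lambda$ a *Pontryagin pair* if $\psi_0\ge0$ and
$$H_\lambda(t,\bar u(t),\bar p)=\max_{u\in U(t,\bar p)}H_\lambda(t,u,\bar p)\quad\text{for a.e. }t.$$
These pairs form a closed convex cone $\Lambda\subset\mathbb R^m$.

*Definition 3:* **(Adjoint field).** An *adjoint field* is a continuous map $p\mapsto\lambda(p)\in\Lambda$, with $|\lambda(p)|=1$, defined on a punctured neighborhood of $\bar p$ and having the following property. For every $\kappa>0$ and all $p\ne\bar p$ close enough to $\bar p$, the pair $\lambda=\lambda(p)$ satisfies the *switching inequality*
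$$S_\lambda(p)+\int_0^1\max_{u\in U(t,p)}\Big\{H_\lambda(t,u,p)-H_\lambda(t,\bar u(t),\bar p)-\kappa|u-\bar u(t)|\Big\}dt\le\kappa\rho(p). \tag{2}$$

Define $A(p,u)\in\mathbb R^m$ by requiring, for all $\lambda$,
$$\lambda\cdot A(p,u)=S_\lambda(p)+\int_0^1\big[H_\lambda(t,u(t),p)-H_\lambda(t,\bar u(t),\bar p)\big]dt .$$
By measurable selection, (2) is equivalent to
$$\lambda(p)\cdot A(p,u)\le\kappa\,\sigma(p,u)\quad\text{for all }u\in\mathcal U(p). \tag{3}$$

## III. A SIMPLE EXAMPLE

This section shows what continuity adds to the known conditions.

Let $n\ge2$, and let $g:\mathbb R^n\to\mathbb R^n$ be smooth with $g(0)=0$ and $Dg(0)=0$. The system spends one unit of time in each of two locations. In the first there is no cost, and
$$\dot x=v,\qquad|v|\le1,\qquad x(0)=0 .$$
After switching at $x=p$, it enters the second location at $y=g(p)$. There the running cost is $u_0$, and
$$\dot y=u,\qquad u\in[-p,p],\qquad|u_0|\le|p|,$$
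where $[-p,p]$ is the segment. The final condition is $y=0$. The reference has all states and controls equal to zero.

In normal form, $P$ is the unit ball, $a(p)=(0,g(p))$ and $b(p)=(p,0)$. The Pontryagin pairs are the vectors $(\psi_0,0,\eta_2)$ with $\psi_0\ge0$.

*Proposition 1:* If $n$ is odd, there is no adjoint field, and the reference is not locally optimal for any $g$. If $n$ is even, there is an adjoint field, and the reference is optimal for some $g$.

*Proof:* Condition (3) reduces to
$$|\eta_2(p)\cdot p|+\psi_0(p)|p|=o(|p|).$$
On a small sphere, the tangential part of $\eta_2$ is therefore a nowhere vanishing vector field. For odd $n$ this contradicts the hairy ball theorem. The same theorem gives, on each small sphere, a point $p$ with $g(p)\in[-p,p]$. The controls $v=p$, $u=-g(p)$, $u_0=-|p|$ are then admissible and have negative cost.

For even $n$, let $J$ be an orthogonal skew-symmetric matrix. Then $\psi_0=0$, $\eta_2=Jp/|p|$ is an adjoint field. If $g(p)=|p|^2Jp$, every admissible pair has $p=0$ and zero cost. ■

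*Remark 2:* Convex cones of variations do not detect the parity. Along a variation, the derivatives $(\pi,\xi,\gamma)$ of the switching point, of the final value of $y$ and of the cost satisfy $\xi\in[-\pi,\pi]$ and $|\gamma|\le|\pi|$. For every convex cone $K$ of such triples there is a nonzero Pontryagin pair with $\eta_2\cdot\xi\le\psi_0\gamma$ on $K$.

Indeed, if $K$ contains no triple $(\pi_0,0,\gamma_0)$ with $\gamma_0<0$, this follows by separation. If it contains one, then $\pi_0\ne0$. For $(\pi,\xi,\gamma)\in K$ and $s>0$, the vector $s\xi$ is parallel to $\pi_0+s\pi$. Letting $s\to0$ shows that $\xi$ is parallel to $\pi_0$. So we may take $\psi_0=0$ and $\eta_2\perp\pi_0$.

The Euler–Lagrange inclusion does not detect it either. Near $(p,0,0)$, with $p\ne0$, the set of permitted triples $(p,u,u_0)$ is a manifold, and $(0,\eta_2,0)$ is normal to it at that point whenever $\eta_2\perp p$. Hence every $(0,\eta_2,0)$ is a limiting normal at the origin, and the inclusion holds with $\psi_0=0$.

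## IV. CONTINUOUS NECESSARY PRINCIPLE

With $x$ the solution of (1), define the endpoint map and its remainder by
$$E(p,u)=\big(C(\bar p,\bar u)-C(p,u),\ \Pi x(1)-b(p)\big),\qquad N=E-A .$$
We shall select controls $u(p)$ continuously so that the direction of $-E(p,u(p))$ satisfies (3). Four lemmas are needed.

*Lemma 1:* The map $A$ is continuous and $|A|\le c_1\sigma$ for some $c_1\ge1$. For some $r_0>0$, the map $E$ is defined and continuous on $\{\sigma\le r_0\}$. There is a nondecreasing function $\omega$, with $\omega(0^+)=0$, such that
$$|N(p,u)|\le\omega(r)r,\qquad|N(p,u)-N(p,u')|\le\omega(r)\|u-u'\|$$
whenever $\sigma(p,u),\sigma(p,u')\le r\le r_0$.

*Proof:* The claims on $A$ follow from (A1) and (A3). Gronwall's lemma gives existence and continuity of $E$, together with
$$\sup|x-\bar x|\le cr,\qquad\sup|x-x'|\le c\|u-u'\|,$$
where $x'$ corresponds to $(p,u')$. Put
$$\mathbf r(t,x,u,p)=\mathbf f(t,x,u,p)-\mathbf f(t,\bar x(t),u,p)-D(t)(x-\bar x(t)).$$
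Integrating the derivative of $\psi\cdot(x-\bar x)$ gives
$$\lambda\cdot N(p,u)=\int_0^1\Psi_\lambda(t)\cdot\mathbf r(t,x(t),u(t),p)\,dt. \tag{4}$$
Now $\mathbf r$ vanishes at $x=\bar x(t)$. By (A1), for some modulus $\omega_0$,
$$|D_x\mathbf r|\le c(|x-\bar x(t)|+|u-\bar u(t)|)+\omega_0(\rho(p)),$$
$$|\mathbf r(t,x,u,p)-\mathbf r(t,x,u',p)|\le c|x-\bar x(t)|\,|u-u'| .$$
Inserting these bounds in (4) proves the lemma with $\omega(r)=c'(r+\omega_0(r))$. ■

Given $u,u'\in\mathcal U(p)$ and $s\in[0,1]$, Lyapunov's convexity theorem provides $u''\in\mathcal U(p)$ with
$$(A,\sigma)(p,u'')=(1-s)(A,\sigma)(p,u)+s(A,\sigma)(p,u'). \tag{5}$$
We need an approximate version that is continuous in $p$, of the kind used in [1], [9]. Let $O\subset P$ be open. A *section* is a continuous map $v:O\to L^1$ with $v(p)\in\mathcal U(p)$.

*Lemma 2:* Let $v_0,v_1,\dots$ be sections, $(\beta_j)_{j\ge0}$ a locally finite partition of unity on $O$, and $\varepsilon:O\to\,]0,\infty[$ continuous. Put
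$$\Gamma(p,u)=\big(A(p,u),\ \sigma(p,u),\ \|u-v_0(p)\|\big).$$
Then there is a section $v$ such that
$$\Big|\Gamma(p,v(p))-\sum_j\beta_j(p)\Gamma(p,v_j(p))\Big|<\varepsilon(p).$$

*Proof:* Write $\Gamma(p,u)=\Gamma_0(p)+\int_0^1\gamma(t,u(t),p)\,dt$. The maps $h_j(p)=\gamma(\cdot,v_j(p),p)$ are continuous into $L^1$. For $h\in L^1$ and $\ell>0$ set
$$e(h,\ell)=\sup_I\Big|\int_{\{t:\ \operatorname{frac}(t/\ell)\in I\}}h-|I|\int_0^1h\Big|,$$
where $I$ ranges over subintervals of $[0,1[$. This quantity is 2-Lipschitz in $h$. It tends to zero with $\ell$ for step functions, hence for all $h$.

Divide $[0,1[$ into consecutive intervals $I_j(p)$ of lengths $\beta_j(p)$, and put $v(p)(t)=v_j(p)(t)$ when $\operatorname{frac}(t/\ell)\in I_j(p)$. The error is at most the sum of $e(h_j(p),\ell)$ over the indices with $\beta_j(p)>0$. So each point has a neighborhood $W$ and a number $\ell_W>0$ such that every $\ell\le\ell_W$ works throughout $W$.

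Averaging the numbers $\ell_W$ with a subordinate partition of unity gives a continuous $\ell(p)$ that works everywhere. The time sets defining $v(p)$ then vary continuously in measure, so $v$ is a section. ■

We also use the theorem of Bressan and Colombo [1]: a lower semicontinuous map from a separable metric space to the nonempty closed decomposable subsets of $L^1([0,1];\mathbb R^l)$ has a continuous selection. Decomposable means stable under gluing two elements along a measurable set. Replacing $\mathcal U(p_0)$ by one of its elements preserves lower semicontinuity. Hence a section passes through any prescribed $u_0\in\mathcal U(p_0)$.

*Lemma 3:* Let $r:O\to\,]0,\infty[$ be continuous, and suppose that the sets
$$\mathcal V(p)=\{u\in\mathcal U(p):\sigma(p,u)<r(p)\}$$
are nonempty. Then $G(p)=\overline{A(p,\mathcal V(p))}$ is compact, convex and Hausdorff continuous in $p$. If $z(p)\in G(p)$ and $\varepsilon(p)>0$ are continuous, there is a section with
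$$v(p)\in\mathcal V(p),\qquad|A(p,v(p))-z(p)|<\varepsilon(p). \tag{6}$$

*Proof:* Convexity follows from (5), local boundedness from Lemma 1, and lower semicontinuity from (A2).

For upper semicontinuity, let $p_i\to p$ and $u_i\in\mathcal V(p_i)$. By (A2) there are $u_i'\in\mathcal U(p)$ with $\|u_i'-u_i\|\to0$. Then $A(p,u_i')-A(p_i,u_i)\to0$ and $\limsup\sigma(p,u_i')\le r(p)$. By (5), mixing $u_i'$ with a vanishing proportion of a fixed element of $\mathcal V(p)$ brings it into $\mathcal V(p)$. Thus $\operatorname{dist}(A(p_i,u_i),G(p))\to0$.

For each $p_0$, some section satisfies (6) at $p_0$, hence near $p_0$. Take a countable, locally finite, subordinate partition of unity. The averaged values of $\sigma$ and $A$ satisfy the two strict inequalities, with continuous positive margins. Lemma 2 concludes the proof. ■

The next lemma is the key step. The nearest-point projection onto a convex set is Lipschitz, but a small displacement along its boundary may require a large change of control. We construct a substitute whose small displacements are always small mixtures. The exponential smoothing in the proof is a standard device, cf. [13].

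*Lemma 4:* Let $\mathcal K$ be the space of nonempty compact convex subsets of the closed unit ball of $\mathbb R^m$. There are continuous maps
$$\Theta:\,]0,1]\to[1,\infty[,\qquad Y:\,]0,1]\times\mathcal K\times\mathbb R^m\to\mathbb R^m$$
such that $y=Y(\varepsilon,G,w)$ belongs to $G$ and satisfies:

i) $(w-y)\cdot(z-y)\le\varepsilon|w-y|$ for every $z\in G$;

ii) if $\Theta(\varepsilon)|w'-w|\le s\le1$, then $Y(\varepsilon,G,w')\in(1-s)y+sG$.

*Proof:* Set
$$\alpha=\frac\varepsilon5,\qquad\mu_*=\Big(\frac\alpha2\Big)^m,\qquad M=\frac1\alpha\log\frac1{\mu_*},\qquad\theta=\frac{\mu_*\alpha^2}8 .$$
Let $\mu$ be the image of the uniform probability on the ball of radius 2 under the nearest-point projection onto $G$. Every ball of radius $\alpha$ centered in $G$ has $\mu$-measure at least $\mu_*$. Define
$$W(\xi)=\log\int e^{\xi\cdot z}d\mu(z),\qquad d\mu_\xi=e^{\xi\cdot z-W(\xi)}d\mu .$$
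The probability $\mu_\xi$ has mean $\nabla W(\xi)\in G$ and covariance $\nabla^2W(\xi)$. Put $Q=\nabla^2W(0)$.

Since $W$ is 1-Lipschitz, $\mu_{\xi'}\ge e^{-2|\xi'-\xi|}\mu_\xi$. This gives
$$\nabla W(\xi')\in(1-s)\nabla W(\xi)+sG\quad\text{if }2|\xi'-\xi|\le s\le1. \tag{7}$$
Since a variance is a minimum of mean square deviations, it also gives
$$\nabla^2W(\xi)\ge e^{-2|\xi|}Q. \tag{8}$$
Convexity, $W(0)=0$ and the lower bound on balls give, for $z\in G$ and $|\xi|\le M$,
$$\xi\cdot\nabla W(\xi)\ge W(\xi)\ge\xi\cdot z-\alpha|\xi|+\log\mu_*\ge\xi\cdot z-2\alpha M. \tag{9}$$
For $|\zeta|\le1$ the same bound yields $\zeta\cdot Q\zeta\ge\mu_*(|\zeta\cdot(z-\nabla W(0))|-\alpha)_+^2$. Consequently
$$|\zeta|\le1,\ \ \zeta\cdot Q\zeta\le2\theta\quad\Longrightarrow\quad\zeta\cdot(z-z')\le3\alpha\ \text{ for all }z,z'\in G. \tag{10}$$

We now discard the directions in which $G$ is thin. Let $\chi$ be the matrix obtained by applying the function $s\mapsto\min\{1,(s/\theta-1)_+\}$ to $Q$, and put
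$$\mathcal D=\{M\chi v:|v|\le1\}.$$
On the range of $\chi$ we have $Q\ge\theta$. By (8), $W$ is strongly convex on $\mathcal D$ with constant $\gamma=\theta e^{-2M}$. Hence $W(\xi)-w\cdot\xi$ has a unique minimizer $\xi(w)$ on $\mathcal D$, which is $\gamma^{-1}$-Lipschitz in $w$. Set
$$Y=\nabla W(\xi(w)),\qquad\Theta=2/\gamma .$$
The objects $W$, $\nabla W$, $Q$ and $\mathcal D$ depend continuously on $(\varepsilon,G)$. By uniqueness of the minimizer, $Y$ is continuous. Property ii) follows from (7).

To prove i), suppose $w\ne y$ and put $\lambda=(w-y)/|w-y|$. By optimality, $\xi(w)$ maximizes $\lambda\cdot\xi$ on $\mathcal D$. So either $\chi\lambda=0$ or $\xi(w)=M\chi^2\lambda/|\chi\lambda|$. In both cases (9) gives
$$\chi^2\lambda\cdot(z-y)\le2\alpha .$$
The vector $\zeta=\lambda-\chi^2\lambda$ has norm at most one and lies in the spectral subspace where $Q\le2\theta$. By (10), $\zeta\cdot(z-y)\le3\alpha$. Adding the two bounds proves i). ■

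*Proposition 2:* Suppose that $E(p,u)\ne0$ whenever $p\ne\bar p$, $u\in\mathcal U(p)$ and $\sigma(p,u)$ is sufficiently small. Then there is a continuous unit vector $\lambda(p)$, defined on a punctured neighborhood of $\bar p$, such that for every $\kappa>0$ inequality (3) holds for $p$ close to $\bar p$.

*Proof:* *Step 1: choice of scales.* Decrease $r_0$ so that the hypothesis applies when $\sigma\le r_0$. By (A3), there is $c_2\ge1$ such that each $\mathcal U(p)$ contains a control $u_*$ with $\sigma(p,u_*)\le c_2\rho(p)$. For $R\ge1$ put
$$\varepsilon=R^{-2},\qquad\delta(R)=\frac{\varepsilon}{12\,\Theta(\varepsilon)} .$$
Choose a strictly decreasing sequence $\rho_j>0$ with $(j+1)\rho_j\to0$ and
$$\omega((j+1)\rho_j)\le\min_{[j,j+1]}\delta .$$
Let $R$ be the piecewise affine function of $\rho(p)$ that equals $j$ at $\rho_j$, and set $r=R\rho$. Then $\omega(r)\le\delta$, while $R\to\infty$ and $r\to0$ as $p\to\bar p$.

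Work on a punctured open ball $O$ where $R>2c_2$ and $r\le r_0$. There $u_*\in\mathcal V(p)$, so Lemma 3 applies. We omit the argument $p$, and a hat denotes division by $c_1r$. Then $\hat G\in\mathcal K$, and for $u,u'\in\mathcal V$,
$$|\hat N(u)|\le\delta,\qquad|\hat N(u)-\hat N(u')|\le\delta\|u-u'\|/r. \tag{11}$$
Write $Y(w)=Y(\varepsilon,\hat G,w)$.

*Step 2: iteration.* Put $s_j=2^{-j}$ and $w_0=0$. We construct sections $u_j\in\mathcal V$ so that the continuous functions
$$y_j=Y(w_j),\qquad e_j=\hat A(u_j)-y_j,$$
$$w_{j+1}=y_j-\hat E(u_j)=-e_j-\hat N(u_j)$$
satisfy
$$|e_j|\le2\delta,\qquad|w_{j+1}-w_j|\le12\,\delta s_j. \tag{12}$$
Lemma 3 gives $u_0$ with $|e_0|<\delta$, and then (12) holds for $j=0$.

Assume (12) for $j$. By Lemma 4 ii),
$$y_{j+1}=(1-s_j)y_j+s_jz_j$$
with $z_j\in\hat G$, and this equation shows that $z_j$ is continuous. Lemma 3 gives a section $v_j\in\mathcal V$ with $|\hat A(v_j)-z_j|<\delta$. Note that $\|v_j-u_j\|<2r$. Mixing $u_j$ and $v_j$ with weights $1-s_j$ and $s_j$, Lemma 2 gives a section $u_{j+1}\in\mathcal V$ such that
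$$\|u_{j+1}-u_j\|\le2rs_j,\qquad|\hat A(u_{j+1})-(1-s_j)\hat A(u_j)-s_j\hat A(v_j)|\le\delta s_j .$$
Therefore $|e_{j+1}-(1-s_j)e_j|\le2\delta s_j$. It follows that $|e_{j+1}|\le2\delta$ and $|e_{j+1}-e_j|\le4\delta s_j$. By (11),
$$|w_{j+2}-w_{j+1}|\le4\delta s_j+2\delta s_j=12\,\delta s_{j+1},$$
which completes the induction.

*Step 3: the limit.* The sequences $u_j$ and $w_j$ converge uniformly to a section $u_\infty$ and a continuous map $w$. We have $\sigma(p,u_\infty)\le r$ and $|w|\le3\delta$. With $y=Y(w)$,
$$w-y=-\hat E(u_\infty)\ne0 .$$
Hence $\lambda=(w-y)/|w-y|$ is continuous. By Lemma 4 i), every $z\in\hat G$ satisfies
$$\lambda\cdot z\le\varepsilon+\lambda\cdot y\le\varepsilon+\lambda\cdot w\le2\varepsilon .$$
Thus
$$\lambda\cdot A(p,v)\le2c_1\rho/R\quad\text{for all }v\in\mathcal V(p). \tag{13}$$

*Step 4: distant controls.* Let $u\in\mathcal U(p)\setminus\mathcal V(p)$ and $s=r/(2\sigma(p,u))$. By (5), mix $u_*$ and $u$ with weights $1-s$ and $s$. The mixture has $\sigma\le c_2\rho+r/2<r$, so (13) applies to it. Since $|A(p,u_*)|\le c_1c_2\rho$, we get $s\,\lambda\cdot A(p,u)\le c_1(2+c_2)\rho$, that is,
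$$\lambda\cdot A(p,u)\le\frac{2c_1(2+c_2)}R\,\sigma(p,u).$$
By (13) this also holds on $\mathcal V(p)$. Since $R\to\infty$, the proposition follows. ■

*Theorem 1:* **(Continuous Necessary Principle).** Assume (A1)–(A3). If the reference is locally optimal, then it admits an adjoint field.

*Proof:* Add a control $u^0\in[0,1]$ with reference value 0. Replace $L$ by $L+u^0$ and $\Phi$ by $\Phi+\rho^2$. Assumptions (A1)–(A3) persist. A zero of the new endpoint map with $p\ne\bar p$ would give an admissible pair of the original problem with cost at most $C(\bar p,\bar u)-\rho(p)^2$. So Proposition 2 applies to the new problem and yields $\lambda(p)$.

Let $\lambda_*=(\psi_0,\eta)$ be a limit point of $\lambda(p)$ as $p\to\bar p$. By (A2) we may pass to the limit in (3):
$$\int_0^1\big[H_{\lambda_*}(t,u(t),\bar p)-H_{\lambda_*}(t,\bar u(t),\bar p)-\psi_0u^0(t)\big]dt\le0$$
for all $u\in\mathcal U(\bar p)$ and all measurable $u^0$ with values in $[0,1]$. Hence $\lambda_*\in\Lambda$, and so $\operatorname{dist}(\lambda(p),\Lambda)\to0$.

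Replace $\lambda(p)$ by its normalized projection onto $\Lambda$. Near $\bar p$ this preserves continuity and changes $\lambda(p)$ by $o(1)$. Since $|A|\le c_1\sigma$, it also preserves (3). Finally take $u^0=0$ and absorb the term $\rho^2$ in the right-hand side. ■

On a convex cone of variations, the field yields a single covector, as in HNP. This covector is nontrivial and satisfies the maximum condition.

*Corollary 1:* Let the reference be locally optimal, and let $K$ be a convex cone in a Euclidean space. For small $w\in K$, let $p(w)\in P$ be continuous and $u(w)\in\mathcal U(p(w))$. Suppose that, for a linear map $B$,
$$\sigma(p(w),u(w))=O(|w|),\qquad A(p(w),u(w))=Bw+o(|w|).$$
Then some nonzero Pontryagin pair satisfies $\lambda\cdot Bw\le0$ for all $w\in K$.

*Proof:* Otherwise the convex cone $BK+\Lambda^\circ$, where $\Lambda^\circ$ is the polar cone, equals $\mathbb R^m$. Decomposing the coordinate vectors and their opposites, we obtain a continuous map $w:\mathbb R^m\to K$ with $y-Bw(y)\in\Lambda^\circ$.

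Apply Theorem 1 with switching data $(p,h)\in P\times[0,1]$ and reference $(\bar p,0)$, nothing depending on $h$. For small $h>0$, the map $y\mapsto\lambda(p(hw(y)),h)$ sends the unit ball continuously into the unit vectors of $\Lambda$. By Brouwer's theorem it has a fixed point $y_h$. Then (3) gives
$$1=y_h\cdot y_h\le y_h\cdot Bw(y_h)\le o(1)\quad\text{as }h\to0,$$
a contradiction. ■

*Remark 3:* If $\Lambda$ is a half-line, the field is constant, and one adjoint pair satisfies (2) for all nearby $p$. More generally, if $\Lambda$ contains no line, convex combinations of its unit vectors stay away from zero. A partition of unity then turns any pointwise choice satisfying (3) into a continuous one. So continuity adds information only when some nonzero abnormal pair and its opposite both belong to $\Lambda$, as in Section III.

## V. COMPLETENESS

We now specify what it means for two problems to share their first-order data.

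*Definition 4:* Consider two problems satisfying (A1)–(A3), with the same $P$, $U$, $\Pi$ and reference $(\bar p,\bar u,\bar x)$. They are *tangent* if they have the same matrix $D(t)$ and
$$|(\tilde a,\tilde b,\tilde\Phi)(p)-(a,b,\Phi)(p)|\le\epsilon(p)\rho(p),$$
$$|(\tilde{\mathbf f}-\mathbf f)(t,\bar x(t),u,p)|\le\epsilon(p)\big(\rho(p)+|u-\bar u(t)|\big),$$
where $\epsilon(p)\to\epsilon(\bar p)=0$ as $p\to\bar p$.

*Theorem 2:* Assume (A1)–(A3), and suppose that some Pontryagin pair has $\psi_0>0$. Then an adjoint field exists if and only if the reference is locally optimal for some tangent problem. This problem can be chosen with the same $a$, $b$ and $\Phi$.

The extra hypothesis holds whenever $L\equiv0$, since then $(1,0)\in\Lambda$. One can always reach this Mayer form by making the accumulated running cost a state and including its final value in $p$.

*Proof:* Tangent problems have the same cone $\Lambda$, and $|\tilde A-A|\le c\,\epsilon(p)\sigma$. So they have the same adjoint fields, and one implication follows from Theorem 1.

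Conversely, let $\lambda(p)$ be an adjoint field. Near $\bar p$, inequality (3) holds with $\kappa=\kappa(\rho(p))$, for some continuous function $\kappa$ that vanishes at 0 and is positive elsewhere. Define
$$\begin{aligned}\tilde{\mathbf f}(t,x,u,p)={}&\mathbf f(t,\bar x(t),u,p)+D(t)(x-\bar x(t))\\&-2\kappa(\rho(p))\big(\rho(p)+|u-\bar u(t)|\big)\frac{\Psi_{\lambda(p)}(t)}{|\Psi_{\lambda(p)}(t)|^2},\end{aligned}$$
the last term being zero at $\bar p$. The covector $\Psi_{\lambda(p)}$ solves a linear homogeneous equation with bounded coefficients and has unit terminal value. Its norm is therefore bounded above and away from zero. Hence $\tilde{\mathbf f}$ satisfies (A1) and (A3), and defines a tangent problem.

By (4), $\tilde E=\tilde A$. For $p\ne\bar p$ and $u\in\mathcal U(p)$ we obtain
$$\lambda(p)\cdot\tilde E(p,u)=\lambda(p)\cdot A(p,u)-2\kappa\sigma\le-\kappa\sigma<0 .$$
An admissible pair of lower cost has $\tilde E=(s,0)$ with $s>0$. Since $\psi_0\ge0$, it must have $p=\bar p$. But then a Pontryagin pair $\lambda_*$ with $\psi_0>0$ gives
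$$0<\psi_0s=\lambda_*\cdot A(\bar p,u)\le0,$$
which is impossible. ■

*Remark 4:* Under the hypothesis of Theorem 2, CNP implies every necessary condition that is valid under (A1)–(A3) and invariant under tangency. This completeness is relative to the chosen normal form, in which the data are only continuous in $p$. It does not cover conditions that use more information, such as strict differentiability in $p$, or derivatives of $f$ at control values other than $\bar u(t)$.

## VI. UNDECIDABILITY

One may hope to replace the adjoint field by finitely many algebraic conditions that can be computed from the data. When different histories are compared, this is impossible, even under (H).

Consider switched systems with state $(z,y)\in\mathbb R^{10}\times\mathbb R^3$, an acyclic automaton and no continuous control. Switchings may occur at any state and leave it unchanged. Every location except a final one, denoted $*$, has a constant integer vector field, free duration and running cost $-1$. Location $*$ has duration 1, no cost, and dynamics
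$$\dot z=0,\qquad\dot y=g(z),\qquad\text{where }g(0)=0,\ Dg(0)=0. \tag{14}$$
Trajectories start at the origin, in one of a given set of locations containing $*$. They must end in $*$ with $y=0$. The reference rests at the origin in $*$.

We use Theorem 1.1(a) of [2], in the form stated in [8]. Let $T$ be the boundary of the tetrahedron with vertices $e_1,e_2,e_3,-e_1-e_2-e_3$. No algorithm decides, given finite simplicial complexes $Z\subset X$ with $\dim X=4$ and a simplicial map $\varphi:Z\to T$, whether $\varphi$ has a continuous extension $X\to T$.

Given such a triple, number the vertices of $X$ by $1,2,\dots$, and add a twin $j'$ for every vertex $j$ of $Z$. Let $X'$ consist of the simplices of $X$ and all nonempty subsets of $s\cup s'$, where $s$ is a simplex of $Z$ and $s'$ is its twin. Realize $X'$ in a standard simplex. Let $\pi:X'\to X$ be the simplicial retraction sending $j'$ to $j$. Define linear maps by
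$$Me_j=Me_{j'}=(1,j,\dots,j^9),\qquad Fe_j=0,\qquad Fe_{j'}=\varphi(j).$$

Order the vertices of $X'$, and build a system as follows.

- The locations are the simplices of $X'$ and $*$. The initial ones are the vertices and $*$.
- In location $s$ the vector field is $(Me_v,Fe_v)$, where $v=\max s$.
- From $s$ one may switch to $*$, or to any simplex $s\cup\{v\}$ with $v>\max s$.

A trajectory is determined by the vector $p$ of durations assigned to the vertices, and $p$ ranges over the cone on $X'$. All histories thus fit in one normal form, with $P$ this cone, $\rho(p)=|p|_1$, dynamics (14), $L=0$, and
$$a(p)=(Mp,Fp),\qquad\Phi(p)=-|p|_1,\qquad\Pi(z,y)=y,\qquad b=0 .$$
The final value of $y$ is $Fp+g(Mp)$. All smooth choices of $g$ give tangent problems, with $A(p)=(|p|_1,Fp)$.

*Theorem 3:* For this system, the following are equivalent:

1) $\varphi$ extends continuously to $X$;
2) the reference is optimal for some polynomial $g$ as in (14);
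3) the reference is locally optimal for some smooth $g$ as in (14);
4) an adjoint field exists.

Consequently no algorithm decides 2), 3) or 4) for these systems.

*Proof:* Clearly 2) implies 3), and 3) implies 4) by Theorem 1. Put $c_0=\operatorname{dist}(0,T)$.

Assume 4), and fix $0<\kappa<\min\{1,c_0\}/4$. For small $h>0$, the field $(\psi_0,\eta)$ evaluated at $h\theta$ satisfies
$$\psi_0+\eta\cdot F\theta\le\kappa\qquad\text{for all }\theta\in X'.$$
Since $|F\theta|\le2$, we have $1\le\psi_0+|\eta|\le\kappa+3|\eta|$. Thus $|\eta|\ge1/4$ on $X'$.

On the twin copy $Z'$ of $Z$ we have $F\theta=\varphi(\pi\theta)\in T$ and $\eta\cdot F\theta<c_0/4$. So $\eta$ is never a positive multiple of $F\theta$ there. The linear homotopy therefore joins $-\eta|_{Z'}$ to $\varphi\circ\pi$ in $\mathbb R^3\setminus\{0\}$. The inclusion of $Z$ in $X'$ is linearly homotopic to its twin embedding. Hence $\varphi$ is homotopic to $-\eta|_Z$, which extends over $X$ without zeros. The homotopy extension property and radial projection onto $T$ give 1).

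Assume 1), and let $\bar\varphi:X\to T$ be an extension. We claim that
$$|\bar\varphi(\pi\theta)+tF\theta|\ge c_0\qquad\text{for all }\theta\in X',\ t\ge0. \tag{15}$$
This is clear if $F\theta=0$. Otherwise $\theta$ lies in $s\cup s'$ for a simplex $s$ of $Z$. The vector in (15) is then a combination of the vertices of the face $\varphi(s)$, with nonnegative coefficients of sum at least one. The claim follows.

Two points of $X$ involve at most ten vertices. By the Vandermonde determinant, $M$ is injective on $X$, and its image lies in the hyperplane $z_1=1$. By the Stone–Weierstrass theorem there is a polynomial map $g$ with
$$|g(M\theta)-\bar\varphi(\theta)|<c_0\quad\text{on }X.$$
Multiplying its monomials by powers of $z_1$, we make $g$ homogeneous of some degree $d\ge2$. For $p=h\theta$, with $h>0$ and $\theta\in X'$, inequality (15) gives
$$Fp+g(Mp)=h^d\big(h^{1-d}F\theta+g(M\pi\theta)\big)\ne0 .$$
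The reference is thus the only admissible trajectory, and 2) holds. ■

*Remark 5:* Consider any necessary condition for these systems that ignores $g$ and can be checked by an algorithm. Applying HMP to each history separately is one example, since it amounts to finitely many linear programs. By Theorem 3, such a condition accepts some reference that is not locally optimal for any $g$. CNP rejects every such reference.

## REFERENCES

[1] A. Bressan and G. Colombo, *Extensions and selections of maps with decomposable values*, Studia Math., 90 (1988), pp. 69–86.

[2] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, *Extendability of continuous maps is undecidable*, Discrete Comput. Geom., 51 (2014), pp. 24–66; arXiv:1302.2370.

[3] F. H. Clarke, *Necessary conditions in dynamic optimization*, Mem. Amer. Math. Soc., 173 (2005), no. 816.

[4] F. H. Clarke and M. R. de Pinho, *Optimal control problems with mixed constraints*, SIAM J. Control Optim., 48 (2010), pp. 4500–4524.

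[5] F. H. Clarke and R. B. Vinter, *Optimal multiprocesses*, SIAM J. Control Optim., 27 (1989), pp. 1072–1091.

[6] R. M. Colombo, A. Fryszkowski, T. Rzeżuchowski and V. Staicu, *Continuous selections of solution sets of Lipschitzean differential inclusions*, Funkcial. Ekvac., 34 (1991), pp. 321–330.

[7] A. V. Dmitruk and A. M. Kaganovich, *The hybrid maximum principle is a consequence of Pontryagin maximum principle*, Systems Control Lett., 57 (2008), pp. 964–970.

[8] P. Franek and M. Krčál, *Robust satisfiability of systems of equations*, J. ACM, 62 (2015), article 26; arXiv:1402.0858.

[9] A. Fryszkowski, *Continuous selections for a class of non-convex multivalued maps*, Studia Math., 76 (1983), pp. 163–174.

[10] M. Garavello and B. Piccoli, *Hybrid necessary principle*, Proceedings of the 44th IEEE Conference on Decision and Control and European Control Conference, Seville, 2005.

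[11] M. Garavello and B. Piccoli, *Hybrid necessary principle*, SIAM J. Control Optim., 43 (2005), pp. 1867–1887.

[12] H. Gfrerer, *On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs*, Set-Valued Var. Anal., 21 (2013), pp. 151–176.

[13] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

[14] A. Pakniyat and P. E. Caines, *On the hybrid minimum principle*, arXiv:1710.05521.

[15] B. Piccoli, *Necessary conditions for hybrid optimization*, Proceedings of the 38th IEEE Conference on Decision and Control, Phoenix, 1999, pp. 410–415.

[16] H. J. Sussmann, *A maximum principle for hybrid optimal control problems*, Proceedings of the 38th IEEE Conference on Decision and Control, Phoenix, 1999.

[17] H. J. Sussmann, *Set separation, approximating multicones, and the Lipschitz maximum principle*, J. Differential Equations, 243 (2007), pp. 448–488.

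[18] Y. Wardi and M. Egerstedt, *Algorithm for optimal mode scheduling in switched systems*, arXiv:1107.3099.
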